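# Kink-MMF: Which Fairness Regularizers Break the Feedback Loop of a Click-Count Recommender?

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender that treats unexposed items as negative samples is caught in a feedback loop. LTP-MMF (Xu et al.) responds with two additive terms: an exploration bonus and a provider max-min fairness (MMF) regularizer. We ask which additive terms can break the loop when the biased learner is left unchanged. We study the non-personalized model, where scores are proportional to click totals. It has $m$ equally weighted single-item providers, lists of size $K$, and one exactly solved re-ranking program per batch of $T$ users.

For generalized Gini regularizers, the answer depends on whether the weights at ranks $K$ and $K+1$ differ, which we call a *kink*. Every regularizer with a kink, suitably scaled and with no bonus, gives square-root regret for the accuracy-plus-MMF objective with high probability. Harmonic weights give $\tilde O(\sqrt{mKN}+KT)$ over $N$ users. Without a kink, and when the objective's fairness weight is small, no scaling and no monotone count-based bonus gives a horizon-free sublinear guarantee. Even with a known horizon, the worst-case regret is then $\Omega(N^{2/3})$. MMF itself has a kink only when $K=m-1$.

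For two providers, unit batches and a pure accuracy objective, we also find the regret order of general symmetric concave regularizers under nondecreasing scaling.

## 1 Introduction

A multi-stakeholder recommender system must serve users and also keep weak providers in the market. Provider max-min fairness (MMF) expresses the second goal by rewarding the exposure of the worst-off provider [1]. Xu et al. [2] pointed out that this goal interacts with the recommendation feedback loop. An item that is not shown receives no clicks, the learner reads the missing clicks as dislike, and the item is shown even less. Their model, LTP-MMF, adds an MMF term and an upper confidence bound (UCB) term to the learned scores, and the UCB term is meant to break the loop.

This design raises a question. **If the learner keeps treating unexposed items as negatives, can a term added to its scores break the loop, and which terms can?** The question matters when a re-ranker sits on top of a model it cannot change, or when a platform logs clicks but not impressions.

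Consider one slot and three providers with click rates $0.51$, $0.50$ and $0$. The biased score of an item is roughly its click rate times its past exposure. To compare the two good items, the system must therefore keep their exposures almost equal, which calls for the allocation $(\frac12,\frac12,0)$. A UCB bonus fades too quickly to hold this balance. MMF can hold an exact balance, but only at $(\frac13,\frac13,\frac13)$, which wastes a third of the traffic. A penalty on the *largest* exposure does produce $(\frac12,\frac12,0)$, and holds it until one item is clearly ahead.

We show that this example reflects a general criterion. Throughout, users share one vector of click rates, and providers have one item each and equal weights. Our contributions are the following.

(1) We propose Kink-MMF, which uses only click totals and one scalar counter. For every generalized Gini regularizer with a kink at rank $K$, it has square-root regret with high probability. With harmonic weights and a pure accuracy objective, it matches the known lower bound for unbiased learners up to logarithms. With high probability, every batch is also at least as fair as the optimum (Theorem 1).

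(2) We prove that the kink is necessary when the objective's fairness weight is small. This holds even if the regularizer adapts to the whole history and is combined with a monotone UCB-type bonus (Theorem 2).

(3) For two providers, unit batches and a pure accuracy objective, we determine the best regret under nondecreasing scaling for every continuous symmetric concave regularizer with a unique maximizer (Theorem 3).

## 2 Related Work

Provider fairness is commonly enforced by adding a concave function of exposures to the ranking objective. P-MMF [1] and LTP-MMF [2] use the minimum. Do and Usunier [3] use the generalized Gini functions of Weymark [4]. Agrawal and Devanur [5] prove square-root regret for bandits with concave objectives, and Do et al. [6] do so for contextual fair ranking. These guarantees rely on estimating preferences from exposed items only. In our simpler model, we obtain that rate with the uncorrected estimator.

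Treating missing feedback as negative is standard in implicit-feedback recommendation [7], and the resulting loops have been studied by simulation [8]. Other work places the self-reinforcement in the users [9, 10]. The closest in spirit is Shah et al. [10], who show that UCB fails and balanced exploration succeeds when past rewards influence arrivals. In our setting the users are stationary and the bias lies in the learner. Beggs [11] proves convergence of a rule that plays in proportion to cumulative payoffs, but gives no minimax guarantee.

Comparing totals among equally sampled candidates is an old idea. It underlies elimination procedures [12, 13] and TopRank [14], which maintain explicit candidate sets or pairwise records. We show when a regularizer produces this behavior by itself. Our structural lemmas use the Lovász extension [15] and a lattice argument in the style of Topkis [16]. To our knowledge, the kink criterion and the lower bounds below are new.

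## 3 Formulation

We first describe the feedback loop, then the objective, and finally the class of re-rankers.

### 3.1 Recommendation with Unexposed Items as Negatives

There are $m$ providers with one item each, and lists have size $1\le K<m$. An *allocation* is a point of
$$\mathcal X=\Big\{x\in[0,1]^m:\ \sum_i x_i=K\Big\}.$$
Users arrive in batches of size $T$, and time counts the users served. Unless stated otherwise, all times and the horizon $N$ are multiples of $T$.

At time $t$ the system chooses $x(t)\in\mathcal X$. Each user of the next batch independently receives a random list of $K$ items that contains item $i$ with probability $x_i(t)$. A displayed item $i$ is clicked independently with unknown probability $s_i$. We call $s\in[0,1]^m$ the *instance*.

Let $c_i(t)$ and $n_i(t)$ be the clicks and impressions of item $i$ among the first $t$ users. The learner runs ridge regression over all user–item pairs, with label $0$ for unexposed pairs and all user embeddings equal to $1$. With ridge parameter $\rho>0$, it returns
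$$\hat s_i(t)=\frac{c_i(t)}{t+\rho}.$$
The denominator is the same for all items, so we work with $c(t)$ directly.

### 3.2 Amortized Provider Max-Min Fairness

For a fairness weight $\lambda\ge0$, the objective and the long-term regret are
$$F(x)=\langle s,x\rangle+\lambda\min_i x_i,\qquad \mathrm{Regret}(N)=T\sum_{t<N}\Big(\max_{\mathcal X}F-F(x(t))\Big).$$
This is the per-batch objective of [2], with expected exposures, equal provider weights absorbed into $\lambda$, and no exposure caps.

Write $x_{(1)}\ge\dots\ge x_{(m)}$ for the sorted coordinates. For $w_1\le\dots\le w_m$, the *generalized Gini regularizer* is
$$r_w(x)=\sum_j w_jx_{(j)}=\min_{\pi}\sum_i w_{\pi(i)}x_i,$$
where $\pi$ ranges over permutations. It is concave, and $r_v+r_w=r_{v+w}$.

We say that $w$ has a **kink** if $w_K<w_{K+1}$. MMF corresponds to $w=(0,\dots,0,1)$, so it has a kink exactly when $K=m-1$.

### 3.3 Additive Re-rankers

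An *additive re-ranker* chooses
$$x(t)\in\arg\max_{x\in\mathcal X}\ \sum_i\big[c_i(t)+\alpha_t\,g(n_i(t))\big]x_i+r_{w(t)}(x).\tag{1}$$
The bonus is *monotone*: $g:[0,\infty)\to\mathbb R$ is a fixed nonincreasing function, and $\alpha_t\ge0$ is a deterministic nondecreasing sequence. The weights $w(t)$ may depend on the entire history. The solver returns an *extreme maximizer*, meaning an extreme point of the set of maximizers, such as the lexicographically largest one.

The UCB-plus-MMF design of [2] corresponds to $g(n)=(\rho+n)^{-1/2}$, $\alpha_t$ of order $t\sqrt{\ln t}$, and $w(t)$ proportional to $(0,\dots,0,1)$.

## 4 Our Approach: Kink-MMF

### 4.1 Overall Architecture

Kink-MMF leaves the learner unchanged and uses no bonus. It makes two changes to the fairness module. First, a regularizer with a kink keeps all undecided items at the same exposure $\tau$. Second, the MMF term is scaled by $\tau$ instead of by the number of users, because the click totals of the undecided items are close to $\tau s_i$.

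### 4.2 Fairness Module

A *block allocation* with sets $(A,B)$ is a point $x=(1-\theta)\mathbf 1_A+\theta\mathbf 1_B$ of one of two kinds:

- $A=B$, $|A|=K$ and $\theta=1$;
- $A\subset B$, $|A|<K<|B|$ and $\theta=(K-|A|)/|B\setminus A|$.

Items in $A$ are always shown, and items in $B\setminus A$ share the remaining slots equally. In both cases $\theta=x_{(K)}\ge1/m$.

**Lemma 1 (Structure).** *Let $G(x)=\langle y,x\rangle+r_w(x)$, and consider its maximizers over $\mathcal X$.*

*(a) Every extreme maximizer is a block allocation.*

*(b) If a block allocation with sets $(A,B)$ is a maximizer, then for some $\nu\in\mathbb R$ both $A$ and $B$ maximize $G(\mathbf 1_S)-\nu|S|$ over all sets $S$.*

*(c) At any maximizer, $x_i>x_j$ implies $y_i\ge y_j$.*

*(d) If $w$ has no kink, then no extreme maximizer has $|B\setminus A|=2$.*

Let $\bar w[i,j]$ denote the average of $w_i,\dots,w_j$. Define the *margin*
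$$\kappa(w)=\min\Big\{\min_{j\le K}\big(\bar w[j+1,K+1]-w_j\big),\ \min_{j>K}\big(w_j-\bar w[K,j-1]\big)\Big\}.$$
It lies between $(w_{K+1}-w_K)/m$ and $w_{K+1}-w_K$, so it is positive exactly when $w$ has a kink.

**Lemma 2 (A kink absorbs score errors).** *Let $v,w$ be nondecreasing and $\eta>0$. Suppose that a block allocation with sets $(A^*,B^*)$ maximizes $\langle\tilde c,x\rangle+r_v(x)$ over $\mathcal X$, and that one with sets $(A,B)$ maximizes $\langle c,x\rangle+r_v(x)+\eta\,r_w(x)$. If $\eta\,\kappa(w)>2\|c-\tilde c\|_\infty$, then*
$$A\subseteq A^*\subseteq B^*\subseteq B.$$

**Remark 1.** The perturbed program may leave extra items undecided, but it never wrongly promotes or drops an item. The proofs of both lemmas are in Appendices A.1 and A.2.

### 4.3 Our Algorithm: Kink-MMF

For a confidence level $\delta\in(0,1)$, put
$$\ell(\tau)=\ln\frac{4m(\tau+1)^2}{\delta},\qquad \beta(\tau)=\sqrt{2\tau\ell(\tau)}+3\ell(\tau).$$

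> **Algorithm 1 (Kink-MMF).** Input: $\lambda$, $\delta$, and weights $w$ with a kink. Set $c=0$ and $\tau=0$. For each batch:
>
> 1. Take an extreme maximizer $x\in\mathcal X$ of
> $$\langle c,x\rangle+\lambda\tau\min_i x_i+\frac{3\beta(\tau)}{\kappa(w)}\,r_w(x).$$
> 2. Serve $T$ users with $x$ and add their clicks to $c$.
> 3. Set $\tau\leftarrow\tau+Tx_{(K)}$.

This is an additive re-ranker with $g=0$. It needs neither the horizon nor per-item impression counts.

**Theorem 1 (Regret Bound).** *Let $w$ have a kink, and put $\Gamma=(w_m-w_1)/\kappa(w)$. Fix any instance, any $\lambda\ge0$, any $T\ge1$ and any extreme maximizer $x^*$ of $F$. With probability at least $1-\delta$, Algorithm 1 satisfies both of the following.*

*(i) For all $N$,*
$$\mathrm{Regret}(N)\le100\,\Gamma\sqrt{mKN\,\ell(N)}+KT(2+\log_2m).$$

*(ii) In every batch and for every $j$, the $j$ smallest coordinates of $x(t)$ sum to at least as much as the $j$ smallest coordinates of $x^*$. In particular, $\min_ix_i(t)\ge\min_ix^*_i$.*

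**Remark 2 (Harmonic weights).** Let $H_j=1+\dots+1/j$ and $H_0=0$. Take
$$w_{K+j}=H_j\quad(1\le j\le m-K),\qquad w_{K+1-j}=1-H_j\quad(1\le j\le K).$$
The identity $\frac1j\sum_{i=0}^{j-1}H_i=H_j-1$ gives $\kappa(w)=1$. Hence $\Gamma\le1+2\ln m$.

**Remark 3 (Optimality).** Let $\lambda=0$, let $m/K\ge8$ be an integer, and let $N\ge\max(K,m/K)$. Then every algorithm, even one with full impression logs, has expected regret at least $\sqrt{mKN}/(16\sqrt2)$ on some instance [14, Theorem 2]. With $T=1$, $\delta=1/N$ and harmonic weights, Algorithm 1 matches this up to logarithms.

The proof of Theorem 1 is in Appendix A.3.

### 4.4 Discussion

The scores used by Kink-MMF remain biased forever. The kink ensures that the bias only raises items that the optimum always shows, and only lowers items that the optimum never shows. Such a bias preserves the optimality of $x^*$.

A platform that can divide clicks by impressions removes the bias directly. The pseudocode of [2] in fact updates on displayed pairs only, so the next section is not a counterexample to the regret theorem of [2]. It shows that, in our model, the UCB and MMF terms cannot substitute for this change to the training data.

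## 5 Comparison with Other Re-rankers

We compare Kink-MMF with the alternatives through lower bounds. We report no experiments.

### 5.1 UCB Bonuses and Regularizers without a Kink

**Theorem 2 (The kink is necessary).** *Let $0\le\lambda\le(m-K-1)/200$ and $T\ge1$. Consider any additive re-ranker (1) whose weights $w(t)$ never have a kink.*

*(i) There is no function $R(N)=o(N)$ such that, on every instance, with probability at least $0.9$, $\mathrm{Regret}(N)\le R(N)$ for all $N$.*

*(ii) Let the re-ranker be tuned to a known horizon $N$. If $\mathrm{Regret}(N)\le R$ with probability at least $0.9$ on every instance, then $R\ge c_0N^{2/3}$ for an absolute constant $c_0>0$. By Markov's inequality, the worst-case expected regret is also $\Omega(N^{2/3})$.*

**Remark 4 (Role of the ranking size).** In this range of $\lambda$, Theorems 1 and 2 show that MMF, with any scaling and any monotone bonus, can achieve $\tilde O(\sqrt N)$ regret for fixed $m$ and $T$ if and only if $K=m-1$. Some restriction on $\lambda$ is needed, because for large $\lambda$ the uniform allocation is optimal on every instance. We have not optimized the constant $200$.

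### 5.2 General Regularizers for Two Providers

Let $m=2$, $K=T=1$ and $\lambda=0$. Let $r$ be a continuous symmetric concave function on $\mathcal X$ whose only maximizer is $(\frac12,\frac12)$. Put
$$\omega(h)=r\big(\tfrac12,\tfrac12\big)-r\big(\tfrac{1+h}2,\tfrac{1-h}2\big),\qquad h\in[-1,1],$$
and scale $r$ so that $\omega(1)=1$. Let $h_N\in(0,1]$ be the unique solution of $Nh\,\omega(h)=1$.

**Theorem 3 (Exact order).** *Consider the rules $x(t)\in\arg\max_{\mathcal X}\langle c(t),x\rangle+\frac12\eta_tr(x)$, where $\eta_t\ge0$ is deterministic, nondecreasing, and may depend on $N$. The smallest worst-case expected regret among these rules is $\Theta(Nh_N)$. The implied constants depend only on $\omega(1/2)$.*

**Remark 5 (Cost of smoothing).** If $\omega(h)\asymp|h|^p$, the rate is $N^{p/(p+1)}$. Entropy, negative variance and the Nash welfare $\sqrt{x_1x_2}$ all give $N^{2/3}$. The rate is $\sqrt N$ exactly when $r$ is not differentiable at equal exposure.

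The proofs of Theorems 2 and 3 are in Appendices A.4 and A.5.

## 6 Conclusion

We asked which additive terms break the loop created by treating unexposed items as negatives. In the click-count model, a generalized Gini regularizer with a kink between ranks $K$ and $K+1$ does so with square-root regret and no exploration bonus. For small fairness weights, one without this kink cannot, even with a monotone bonus. The criterion remains open for personalized embeddings, multi-item providers and unequal provider weights.

## A Appendix

### A.1 Proof of Lemma 1

(a) Fix an ordering of the coordinates that sorts the extreme maximizer $x$. The points of $[0,1]^m$ sorted in this order form a simplex whose vertices are indicators of nested sets, and $G$ is linear on it. The point $x$ is a vertex of the intersection of this simplex with $\{\sum_ix_i=K\}$, since otherwise it would be the midpoint of two maximizers. Such a vertex is a vertex of the simplex or lies on one of its edges. Hence it is a block allocation.

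(b) By linear programming duality, $x$ maximizes $G(x)-\nu\sum_ix_i$ over $[0,1]^m$ for some $\nu$. Its value is the $(1-\theta,\theta)$-average of the values at $\mathbf 1_A$ and $\mathbf 1_B$, so both values are maximal.

(c) Otherwise, swapping $x_i$ and $x_j$ would increase $G$.

(d) If $B=A\cup\{i,j\}$, then $|A|=K-1$ and $x$ is the midpoint of $\mathbf 1_{A\cup\{i\}}$ and $\mathbf 1_{A\cup\{j\}}$. Since $w_K=w_{K+1}$, the values of $G$ at these two points sum to $G(\mathbf 1_A)+G(\mathbf 1_B)=2G(x)$. Both are therefore maximizers, and $x$ is not extreme. ∎

### A.2 Proof of Lemma 2

Put $\beta=\|c-\tilde c\|_\infty$. By Lemma 1(b), there are $\nu^*$ and $\nu$ such that $A^*$ and $B^*$ maximize
$$f(S)=\sum_{i\in S}\tilde c_i+\sum_{j\le|S|}v_j-\nu^*|S|,$$
while $A$ and $B$ maximize
$$\hat f(S)=f(S)+\sum_{i\in S}(c_i-\tilde c_i)+\eta\sum_{j\le|S|}w_j-\nu|S|.$$

Let $S\in\{A,B\}$ and $S^*\in\{A^*,B^*\}$. Since $v$ is nondecreasing,
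$$f(S\cap S^*)+f(S\cup S^*)\ge f(S)+f(S^*).$$
As $f(S^*)$ is maximal, both $f(S\cap S^*)$ and $f(S\cup S^*)$ are at least $f(S)$. Comparing $\hat f(S)$ with $\hat f(S\cap S^*)$ and $\hat f(S\cup S^*)$ now gives
$$S\not\subseteq S^*\ \Longrightarrow\ \nu\le\beta+\eta\,\bar w\big[|S\cap S^*|+1,\ |S|\big],\tag{2}$$
$$S^*\not\subseteq S\ \Longrightarrow\ \nu\ge-\beta+\eta\,\bar w\big[|S|+1,\ |S\cup S^*|\big].\tag{3}$$

**Suppose $A\not\subseteq A^*$.** Put $j=|A|\le K$. By (2), $\nu\le\beta+\eta w_j$. Also $|A\cup B^*|\ge K+1$, because either $|B^*|>K$, or $B^*=A^*$ has $K$ elements and misses an element of $A$. So (3), applied to $A$ and $B^*$, gives $\nu\ge-\beta+\eta\,\bar w[j+1,K+1]$. Hence $\eta\kappa(w)\le2\beta$, a contradiction.

**Suppose $B^*\not\subseteq B$.** Put $j=|B|+1>K$. By (3), $\nu\ge-\beta+\eta w_j$. Also $|B\cap A^*|\le K-1$, because either $|A^*|<K$, or $A^*=B^*$ has $K$ elements and is not contained in $B$. So (2), applied to $B$ and $A^*$, gives $\nu\le\beta+\eta\,\bar w[K,j-1]$. Again $\eta\kappa(w)\le2\beta$, a contradiction. ∎

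### A.3 Proof of Theorem 1

The proof has four steps. Let $(A^*,B^*)$ be the sets of $x^*$. Let $e_i$ be the cumulative expected exposure of item $i$, which grows by $x_i$ with each user.

**Concentration.** We use Freedman's inequality [17] in the following form. If a martingale $M$ starts at $0$, has increments bounded by $1$ in absolute value, and has total conditional variance at most $V$, then
$$\Pr\big(\sup|M|>\sqrt{2Vz}+2z/3\big)\le2e^{-z}.$$

For each item $i$ and integer $n\ge1$, apply it to $c_i-s_ie_i$, indexed by users and stopped when $e_i$ first reaches or exceeds $n$. Take $V=n+1$ and $z=\ln(4mn^2/\delta)$. The failure probabilities sum to less than $\delta$. Assume from now on that no failure occurs.

Given $\tau\ge0$, take $n=\lfloor\tau\rfloor+1$. The corresponding deviation bound is at most $\beta(\tau)$. Since clicks never decrease, at every time we have
$$e_i\le\tau\ \Rightarrow\ c_i\le\tau s_i+\beta(\tau),\qquad e_i\ge\tau\ \Rightarrow\ c_i\ge\tau s_i-\beta(\tau).\tag{4}$$

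**Direction of the bias.** We show by induction that, at the start of every batch,
$$e_i\ge\tau\ \text{ for }i\in B^*,\qquad e_i\le\tau\ \text{ for }i\notin A^*.\tag{5}$$
This holds initially. Assuming (5), define
$$\tilde c_i=\begin{cases}\max(c_i,\tau s_i),&i\in A^*,\\ \tau s_i,&i\in B^*\setminus A^*,\\ \min(c_i,\tau s_i),&i\notin B^*.\end{cases}$$
By (4), $\|c-\tilde c\|_\infty\le\beta(\tau)$. The vector $\tilde c-\tau s$ is positive only where $x_i^*=1$ and negative only where $x_i^*=0$. So for every $x\in\mathcal X$,
$$\langle\tilde c,x^*-x\rangle+\lambda\tau\big(\min_ix_i^*-\min_ix_i\big)\ \ge\ \tau\big(F(x^*)-F(x)\big)\ \ge\ 0.\tag{6}$$
Thus $x^*$ maximizes $\langle\tilde c,x\rangle+\lambda\tau\min_ix_i$.

Let $x$ now be the allocation played, with sets $(A,B)$ and $\theta=x_{(K)}$. Lemma 2 with $\eta=3\beta(\tau)/\kappa(w)$ gives $A\subseteq A^*\subseteq B^*\subseteq B$. Hence $x_i\ge\theta$ on $B^*$ and $x_i\le\theta$ off $A^*$. Since $\tau$ grows by $T\theta$, (5) is preserved.

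The inclusions also show that $x$ is obtained from $x^*$ by averaging the coordinates in $B\setminus A$. Averaging cannot decrease a symmetric concave function, such as the sum of the $j$ smallest coordinates. This proves (ii).

**Regret of one batch.** Put $D=F(x^*)-F(x)$ and $k=K-|A|$, so that $k\le\min(K,m\theta)$. The vectors $x$ and $x^*$ agree off $B\setminus A$, and each has mass $k$ on $B\setminus A$. So $\|x-x^*\|_1\le2k$, and by (ii), $D\le k$.

On $\mathcal X$, the function $r_w$ is Lipschitz in $\ell_1$ with constant $(w_m-w_1)/2$. Using (6), the optimality of $x$, and $\Gamma\ge1$,
$$\tau D\le\langle\tilde c-c,x^*-x\rangle+\eta\big(r_w(x)-r_w(x^*)\big)\le(2+3\Gamma)k\beta(\tau)\le5\Gamma k\beta(\tau).$$
Write $\ell=\ell(N)$, and note that $\tau\le N$. If $\tau\ge\ell$, then $\beta(\tau)\le(\sqrt2+3)\sqrt{\tau\ell}$. If $0<\tau<\ell$, we use $D\le k$. In both cases,
$$D\le23\,\Gamma k\sqrt{\ell/\tau}.\tag{7}$$

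**Summing over batches.** Let $\tau'=\tau+T\theta$. A batch with $\tau'>2\tau$ has $\tau<T$, and $\tau\ge T/m$ after the first batch. So there are at most $2+\log_2m$ such batches, and each costs at most $KT$.

In all other batches, $1/\sqrt\tau\le\sqrt{2/\tau'}$. Put $\tau_0=KN/m$. Use $Tk\le m(\tau'-\tau)$ when $\tau'\le\tau_0$, and $k\le K$ otherwise. This gives
$$\sum_{\text{batches}}\frac{Tk}{\sqrt{\tau'}}\le2m\sqrt{\tau_0}+\frac{KN}{\sqrt{\tau_0}}=3\sqrt{mKN}.$$
Combining this with (7) and $69\sqrt2<100$ proves (i). ∎

### A.4 Proof of Theorem 2

Both parts follow from one claim.

**Claim.** *Let $1000T\le t_0\le N/3$. Suppose that on every instance, with probability at least $0.9$,*
$$\mathrm{Regret}(t)\le10^{-6}t\quad\text{for all }t\in[t_0,N].\tag{8}$$
*Then on some instance, $\mathrm{Regret}(N)\ge N/(110\sqrt{t_0})$ with probability at least $0.3$.*

Split the items into $\{1,2\}$, a set $U$ of size $K-1$, and a set $J$ of size $m-K-1$. In all instances below, $s_i=1$ on $U$ and $s_i=0$ on $J$. For $i=1,2$, write $x^i=\mathbf 1_{U\cup\{i\}}$.

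**An easy instance bounds the bonus.** Take $(s_1,s_2)=(0.01,0)$. Let $x\ne x^1$ be a block allocation, and let $d$ be its mass outside $U\cup\{1\}$.

If $x$ is a fixed list, then $d\ge1$. Otherwise put $q=|B\setminus A|$ and $j=K-|A|$. At least $q-j$ items of $B$ lie outside $U\cup\{1\}$, so $d\ge j(q-j)/q\ge1/2$.

Relative to $x^1$, the allocation $x$ loses at least $d/100$ in accuracy. It gains $\lambda\min_ix_i\le\lambda d/(m-K)\le d/200$ in fairness. So it costs at least $1/400$ per user.

Fix $t\in[t_0,N/3]$ and put $L=t/500$. By Markov's inequality, with positive probability both (8) and $c_1(3t)\le0.06t$ hold. On this event, at most $L$ of the first $3t$ users are in batches that do not use $x^1$. So some batch starting in $[2t,3t)$ uses $x^1$, and at its start $n_1\ge t$ and $n_2\le L$. Lemma 1(c) and the monotonicity of $\alpha$ and $g$ give
$$\alpha_t\big(g(L)-g(t)\big)\le0.06\,t.\tag{9}$$
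This inequality involves only deterministic quantities, so we may use it on any instance.

**Sharing is costly on the hard instances.** Put $\Delta=1/(20\sqrt{t_0})$. Consider the two instances with $\{s_1,s_2\}=\{\frac12,\frac12+\Delta\}$. Call a batch *clean* if it uses $x^1$ or $x^2$. For the allocation $x$ of any other batch, put
$$d=\sum_{i\in U}(1-x_i)+\sum_{i\in J}x_i.$$

If $x$ is a fixed list, then $d\ge1$. Otherwise $q=|B\setminus A|\ge3$ by Lemma 1(d). At least $q-2$ items of $B\setminus A$ lie in $U\cup J$, and each contributes at least $1/q$ to $d$. So $d\ge1/3$.

Relative to the better of $x^1$ and $x^2$, the accuracy loss is at least $d/2$ and the fairness gain is at most $d/200$. So a batch that is not clean costs at least $1/7$ per user.

**One contender receives few clicks.** Work on a hard instance and assume (8). Fix $t\in[t_0,N/3]$ and $L=t/500$. For $0\le n\le t$, put $\tilde g(n)=g(\max(n,L))-g(t)\ge0$. For times $t'\le t$, put
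$$I_i(t')=c_i(t')+\alpha_{t'}\tilde g(n_i(t')),\qquad M(t')=\min\big(I_1(t'),I_2(t')\big).$$
During the batch starting at $t'$, each $I_i$ rises by at most its new clicks plus $(\alpha_{t'+T}-\alpha_{t'})\tilde g(0)$.

Suppose the batch uses $x^1$ and starts with $n_1\ge L$. Then Lemma 1(c) gives $I_1\ge I_2$, and item 2 gets no clicks. So $M$ rises by at most $(\alpha_{t'+T}-\alpha_{t'})\tilde g(0)$. The same holds with the two items exchanged.

The remaining batches contain at most $L+2(L+T)$ users. Indeed, by (8) at most $L$ users are in batches that are not clean, and for each $i$ at most $L+T$ are in batches that use $x^i$ and start with $n_i<L$. Summing and using (9),
$$\min\big(c_1(t),c_2(t)\big)\le M(t)\le\alpha_t\tilde g(0)+3L+2T\le0.068\,t<t/12.\tag{10}$$

**The early leader is never replaced.** Draw the click outcomes of items 1 and 2 in advance. Let $E$ be the event that, for both items and all $n\ge250$, the first $n$ impressions yield at least $n/3$ clicks. By Hoeffding's inequality,
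$$\Pr(E^c)\le2\sum_{n\ge250}e^{-n/18}<0.01.$$

Assume $E$ and (8). By (10), at every $t\in[t_0,N/3]$ one of the two items has fewer than $t/4$ impressions. The other has more than $t/2$, since $n_1+n_2\ge t-L$. As $t/2\ge(t+T)/4$, the items cannot exchange these roles from one batch to the next.

So if the better item is not ahead in impressions at $t_0$, it has fewer than $t_1/4$ impressions at the last decision time $t_1\le N/3$. Since $t_1\ge N/4$, this gives
$$\mathrm{Regret}(N)\ge\tfrac34t_1\Delta\ge\frac{N}{110\sqrt{t_0}}.$$

Up to time $t_0$, the Kullback–Leibler divergence between the two hard instances is at most $9\Delta^2t_0=9/400$. By Pinsker's inequality, their total variation distance is at most $0.11$. So on one of them, the better item is not ahead at $t_0$ with probability at least $0.44$. Subtracting the failure probabilities of $E$ and (8) proves the Claim.

**Deducing the theorem.** For (i), suppose such a function $R$ exists. Choose $t_0\ge1000T$ with $R(t)\le10^{-6}t$ for all $t\ge t_0$. Then choose $N\ge3t_0$ with $R(N)<N/(110\sqrt{t_0})$. This contradicts the Claim.

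For (ii), consider the easy instance and its copy with items 1 and 2 exchanged. The first allocation has the same law on both. On one of them it costs at least $T/400$ with probability at least $1/2$, so $R\ge T/400$.

Let $t_0$ be the least multiple of $T$ that is at least $10^6R$. Then $1000T\le t_0\le2\cdot10^6R$, and (8) holds whenever $\mathrm{Regret}(N)\le R$. If $t_0>N/3$, then $R\ge N/(6\cdot10^6)$. Otherwise the Claim gives $R\ge N/(110\sqrt{2\cdot10^6R})$. In both cases $R\ge c_0N^{2/3}$. ∎

### A.5 Proof of Theorem 3

Write $Z=c_1-c_2$ and $x=(\frac{1+h}2,\frac{1-h}2)$. The rule chooses $h\in[-1,1]$ to maximize $hZ-\eta_t\omega(h)$, where $\omega$ is even and convex with $\omega(0)=0$.

The walk $Z$ steps up with probability $p=s_1(1+h)/2$ and down with probability $q=s_2(1-h)/2$. While $q\le\zeta p$ for some $\zeta\in(0,1)$, the process $\zeta^Z$ is a supermartingale. So the probability of falling by $z$ during such a period is at most $\zeta^z$. The symmetric statement holds for rising.

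Put $R=Nh_N=1/\omega(h_N)$. Since $\omega(h)\le|h|$, we have $1\le1/h_N\le R$.

**Upper bound.** Take $\eta_t=R$. By symmetry, assume $\Delta=s_1-s_2\ge0$. If $\Delta\le4h_N$, the regret is at most $4R$. Otherwise put $\epsilon=\Delta/s_1>4h_N$, and let $\sigma$ be the first time that $Z\le-1/h_N$.

Before $\sigma$, every $h\le-h_N$ has negative value, because $R\omega(h)\ge|h|/h_N$. So the chosen $h$ exceeds $-\epsilon/4$. This gives
$$p\ge\frac{3s_1}8,\qquad \frac qp\le(1-\epsilon)\frac{1+\epsilon/4}{1-\epsilon/4}\le1-\frac\epsilon2.$$
Hence $\Pr(\sigma<\infty)\le e^{-\Delta/(2h_N)}$. The expected regret from $\sigma$ onwards is at most $N\Delta e^{-\Delta/(2h_N)}\le R$.

From any level, the walk steps up and does not return before $\sigma$ with probability at least $p\epsilon/2\ge3\Delta/16$. So its expected time at each level before $\sigma$ is at most $16/(3\Delta)$. Each such step costs $\Delta(1-h)/2$. At most $2R$ levels lie in $(-1/h_N,0]$.

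For the positive levels, put $\psi(z)=\max_h\,(hz-R\omega(h))$. Any maximizer $h$ at level $z$ satisfies $1-h\le1-\psi(z)+\psi(z-1)$. Over $z=1,\dots,n$, these bounds sum to $n-\psi(n)\le R$. The total expected regret is therefore at most
$$R+\tfrac{16}3\big(2R+\tfrac12R\big)\le15R.$$

**Lower bound: the weight must be small.** Every algorithm for two Bernoulli arms has worst-case expected regret $\Omega(\sqrt N)$ [18]. This settles the case $h_N\le30/\sqrt N$, so assume $h_N>30/\sqrt N$.

Suppose the worst-case expected regret is at most $R'=\omega(\frac12)R/64$, since otherwise we are done. On the instance $(32R'/N,0)$, some $t\ge\lfloor N/2\rfloor$ has $\mathbb E\,x_2(t)\le1/16$. By Markov's inequality, with positive probability both $h\ge\frac12$ and $Z\le64R'$ hold at that time. Then
$$\eta_t\,\omega(\tfrac12)\le hZ\le64R'.$$
By monotonicity, $\eta_t\le R$ for all $t\le N/2$. At these times, comparison with the choice $-h_N$ shows that
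$$Z<-2/h_N\ \Longrightarrow\ h\le-h_N/2.\tag{11}$$

**Lower bound: a small weight allows lock-in.** Put $W=\lceil4/h_N\rceil\le5/h_N$. Let $\sigma$ now be the first time that $|Z|=W$, truncated at $N$. On the instance $(\frac12,\frac12)$, the process $Z^2-t/2$ is a submartingale because $hZ\ge0$. So $\mathbb E\sigma\le2W^2\le N/18$. After renaming the items if necessary, the event
$$E=\{\sigma\le N/4,\ Z_\sigma=-W\}$$
has probability at least $3/8$.

Now raise $s_1$ to $\frac12+\Delta$, with $\Delta=h_N/100$. The divergence from the first instance to this one, up to time $\sigma$, is at most $2W^2\cdot5\Delta^2\le1/40$. By Pinsker's inequality, $E$ still has probability at least $1/4$.

By (11), while $Z<-2/h_N$ and $t\le N/2$,
$$\frac pq\le(1+2\Delta)\frac{1-h_N/2}{1+h_N/2}\le1-\frac{h_N}2.$$
Starting from $-W$, the walk therefore leaves this region by time $N/2$ with probability at most $(1-h_N/2)^{2/h_N}\le1/e$. So with probability at least $1/8$, we have $x_2(t)\ge\frac12$ throughout $[N/4,N/2]$. This interval contains at least $N/5$ integer times, so the expected regret is at least $\Delta N/80=R/8000$. ∎
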